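\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\tO}{\tilde O}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}}

\title{On the Round Complexity of Scattered APSP\\ in Sparse Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Scattered APSP problem of [Censor-Hillel, Leitersdorf and Polosukhin, SPAA'21], a node need not learn its distances. It only has to learn which node stores each of them. We ask how much time this relaxation saves at each approximation factor $\alpha$. We answer this for every constant $\alpha$, on every $n$-node network whose maximum degree and mixing time are $n^{o(1)}$. Graphs are undirected with polynomial integer weights, algorithms are randomized, and every estimate that a node stores must be correct.

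On such networks, the round complexity in the \congest{} model is as follows.
\begin{itemize}
\item For $\alpha<2$ it is $n^{1\pm o(1)}$, essentially the time needed to collect the whole graph.
\item For $3-\frac2\ell\le\alpha<3-\frac2{\ell+1}$, where $\ell\ge2$ is an integer, it is $n^{\frac{2\ell-1}{3\ell-2}\pm o(1)}$. In particular, a $2$-approximation takes $n^{3/4\pm o(1)}$ rounds. The previous algorithm takes $n^{5/6+o(1)}$ rounds for a $(3+\varepsilon)$-approximation.
\item For $\alpha\ge3$ it is $n^{1/2\pm o(1)}$. Thus the exponent falls in infinitely many steps towards $2/3$, and then jumps to $1/2$ at $\alpha=3$.
\end{itemize}
The lower bounds are unconditional, and they hold even if the topology is known in advance.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the cost of computing all distances in a network when the algorithm may choose where to keep them.

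In the \congest{} model, the $n$ nodes of a graph with $m$ edges communicate in synchronous rounds, and each edge carries $O(\log n)$ bits per round. Weighted all-pairs shortest paths (APSP) takes $\tilde\Theta(n)$ rounds in this model \cite{Nan14,BN19}. Many global problems become much easier when the mixing time $\tmix$ is small \cite{GKS17,GL18}. This does not help APSP in sparse networks, since a node of constant degree needs $\tilde\Omega(n)$ rounds just to receive its output.

Censor-Hillel, Leitersdorf and Polosukhin \cite{CLP21} removed this obstacle by defining \emph{Scattered APSP}. The distance between $u$ and $v$ may be stored at any node $w_{uv}$, provided that $u$ knows the identifier of $w_{uv}$. For constant $\varepsilon>0$, their Theorem~1.6 gives a $(3+\varepsilon)$-approximation in
\begin{equation}\label{eq:old}
\bigl(n^{11/6}/m+m/n+n^{1/2}\bigr)\cdot\tmix\cdot2^{O(\sqrt{\log n})}
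\end{equation}
rounds, which is $n^{5/6+o(1)}$ on a bounded-degree expander. We know of no later algorithm for the problem, and of no lower bound.

That result relaxes APSP in two ways at once, since the output is both scattered and approximate. Would scattering alone break the linear barrier? More generally, what does scattering save at a given approximation factor, or \emph{stretch}?

\medskip\noindent
Our main result answers this on sparse expanders. Let $\Delta$ denote the maximum degree, and define
\[
\theta(\alpha)=\frac{2\ell-1}{3\ell-2}\quad\text{with }\ell=\Bigl\lfloor\frac2{3-\alpha}\Bigr\rfloor\quad\text{for }1\le\alpha<3,
\qquad\qquad
\theta(\alpha)=\frac12\quad\text{for }\alpha\ge3 .
\]

\begin{theorem}[Complexity of Scattered APSP]\label{thm:main}
Let $\alpha\ge1$ be a constant. On every family of networks with $\Delta,\tmix\le n^{o(1)}$, the randomized \congest{} complexity of $\alpha$-approximate Scattered APSP (Definition~\ref{def:sapsp}), for undirected edges with polynomial integer weights, is $n^{\theta(\alpha)\pm o(1)}$.
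\end{theorem}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccccc}
$\alpha$ & $[1,2)$ & $[2,\frac73)$ & $[\frac73,\frac52)$ & $[\frac52,\frac{13}5)$ & $\cdots$ & $\to3^-$ & $[3,\infty)$\\\hline
$\theta(\alpha)$ & $1$ & $3/4$ & $5/7$ & $7/10$ & $\cdots$ & $\to2/3$ & $1/2$
\end{tabular}
\end{center}

The breakpoints $3-2/\ell$ are those of the centralized distance oracles of P\u{a}tra\c{s}cu, Roditty and Thorup \cite{PRT12}, but the exponents differ. Spreading their oracle evenly over a sparse network would put $\tO(n^{\ell/(2\ell-1)})$ words at each node. This suggests the exponents $1,\frac23,\frac35,\dots$, which tend to $\frac12$. Theorem~\ref{thm:main} shows that this guess is polynomially too small at every stretch in $[2,3)$. The extra cost arises because a single node must hold the answer, and $u$ must name that node while knowing almost nothing about $v$.

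\subsection{Our Contributions}

\subsubsection{Fast Algorithms}

For $\alpha<2$, the upper bound follows by broadcasting the graph in $O(m)=O(\Delta n)$ rounds. Our main algorithm covers the range $[2,3)$.

\begin{theorem}[$(3-2/\ell)$-Approximation]\label{thm:upper}
For every constant integer $\ell\ge2$, a $(3-2/\ell)$-approximation of Scattered APSP on a weighted, undirected graph can be computed in $\Delta\cdot\tmix\cdot n^{\frac{2\ell-1}{3\ell-2}+o(1)}$ rounds of \congest, w.h.p.
\end{theorem}

As in \cite{PRT12}, our estimate is the best of $\ell$ walks, each through a pivot of $u$ and a pivot of $v$, and the stretch follows by averaging. The difficulty is that all $\ell$ walks must be evaluated at one node. This requires large groups of nodes $u$ that share few pivots \emph{at all levels simultaneously}. Nearest landmarks need not have this property, and forcing it by taking pivots of pivots increases the stretch. We instead place all pivots of $u$ on one shortest path, from $u$ to a sampled \emph{guide}. The guide is chosen so that the \emph{sum} of the distances to these pivots is small enough for all but a few targets $v$.

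For stretch $3$, the dependence on the degrees disappears.

\begin{theorem}[$3$-Approximation]\label{thm:three}
A $3$-approximation of Scattered APSP on a weighted, undirected graph can be computed in $\tmix\cdot n^{1/2+o(1)}$ rounds of \congest, w.h.p.
\end{theorem}

This removes the $\varepsilon$ and the first two terms of~\eqref{eq:old}. It is the easy part of the paper. It combines the grouping by pivots of \cite{CLP21} with known parallel algorithms.

\subsubsection{Matching Lower Bounds}

\begin{theorem}[Lower Bound on Every Network]\label{thm:lower}
For every constant $\alpha\ge1$ there is a constant $C$ such that the following holds for every network $G$ with sufficiently many nodes. Suppose that an $r$-round \congest{} algorithm solves $\alpha$-approximate Scattered APSP on $G$ with probability at least $1/2$, for each assignment of edge weights from $[n^4]$. Then
\[
r+1\ \ge\ n^{\theta(\alpha)}\big/(\Delta\cdot\tmix\cdot\log n)^{C}.
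\]
This holds even if the nodes know the topology of $G$ and share random bits.
\end{theorem}

An expander has no sparse cut, so the proof uses only the number of bits that each node receives. Each node $u$ partitions the targets $v$ according to $w_{uv}$. For every possible size of the parts, we construct a random graph that defeats parts of that size. We then superimpose all of these graphs while keeping short detours rare. Finally, we realize the result as a minor of $G$.

\paragraph{Roadmap.} Section~\ref{sec:prelim} defines the problem and lists the tools that we use. Section~\ref{sec:summary} reduces Scattered APSP to building a data structure, and Section~\ref{sec:alg} builds it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} discusses what remains open. Three routine proofs are deferred to Appendix~\ref{app}.

\subsection{Additional Related Work}

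\paragraph{Distributed distances.} When each node must learn its own distances, approximations in sublinear time are known for large minimum degree and low mixing time \cite{CLP21}, and for high edge connectivity \cite{CCDGL24}. Neither result applies to sparse networks. Kuhn and Schneider \cite{KS22} prove lower bounds for computing distance oracles in the $\mathsf{Hybrid}$ model. Bounding how much output one node can certify from the bits it receives is the method behind the lower bounds for triangle listing \cite{IL17,PRS18}, and it is our starting point too.

\paragraph{Distance oracles.} Thorup and Zwick \cite{TZ05} obtain stretch $3$ in space $O(n^{3/2})$. For $m=\tO(n)$, stretch $2$ is possible in space $\tO(n^{5/3})$ \cite{PR14}, and stretch $3-2/\ell$ in space $\tO(n^{1+\ell/(2\ell-1)})$ \cite{PRT12}. The matching lower bounds of \cite{PR14,PRT12} assume that set intersection is hard. Our use of randomly overlaid butterfly-like graphs is modelled on theirs. Kadria and Roditty \cite{KR26} recently proved tight bounds for pivot-based oracles under a girth conjecture. The unconditional cell-probe bounds of \cite{SVY09} are far from tight. Our lower bounds concern a different problem, and imply nothing new for general oracles.

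\section{Preliminaries}\label{sec:prelim}

The network $G=(V,E)$ is connected and undirected. Its nodes have identifiers in $[n]$, and its weights are positive integers bounded by a polynomial in $n$. We write $d=d_G$ for the weighted distance. A word has $O(\log n)$ bits, logarithms are to base $2$, and local computation is free. The parameters $\alpha$ and $\ell$ are constants.

The mixing time refers to the unweighted graph. It is the least number of steps after which a lazy random walk, from any start, is at each node $v$ with probability $(1\pm\frac1n)\deg(v)/2m$. By the bottleneck bound \cite[Section~7.2]{LP17}, at least $|S|/(4\tmix)$ edges leave every set $S$ of at most $n/2$ nodes.

The following spells out \cite[Definition~4]{CLP21}. To know a distance means to output it, and all outputs must be correct.

\begin{definition}[$\alpha$-Approximate Scattered APSP]\label{def:sapsp}
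Each node outputs a \emph{table} of triples $(u,v,e)$, each of which satisfies $d(u,v)\le e\le\alpha\cdot d(u,v)$. In addition, each node $u$ outputs, for every $v\in V$, the identifier of a node $w_{uv}$ whose table has a triple for $(u,v)$.
\end{definition}

We use four known results.

\begin{claim}[PRAM Simulation {\cite[Theorem~13]{GL18}}]\label{cl:pram}
A CRCW PRAM algorithm on input $G$ that runs for $t$ steps with $2m$ processors and $\tO(mt)$ memory cells can be simulated in $t\cdot\tmix\cdot2^{O(\sqrt{\log n})}$ rounds of \congest, w.h.p. Node $v$ plays the role of $\deg(v)$ of the processors.
\end{claim}

By Brent's scheduling, work $W$ and depth $D$ thus cost $(W/m+D)\cdot\tmix\cdot n^{o(1)}$ rounds. With $k$ further steps, every node can read $k$ words of the shared memory.

\begin{claim}[Parallel SSSP {\cite[Theorem~1.1]{RHMGZ23}}, see also \cite{CF23}]\label{cl:sssp}
For nonnegative polynomial integer weights, exact single-source distances and a shortest-path tree can be computed with $\tO(m)$ work and $n^{1/2+o(1)}$ depth, w.h.p.
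\end{claim}

\begin{claim}[Minors in Expanders {\cite[Theorem~1.1]{CN19}}]\label{cl:minor}
There is a constant $c^*$ with the following property. Let $0<\eta<1$, and suppose that at least $\eta|S|$ edges of $G$ leave every set $S$ of at most $n/2$ nodes. Then every graph with at most $\frac{n}{c^*\log n}(\eta/\Delta)^{c^*}$ vertices and edges in total is a minor of $G$.
\end{claim}

\begin{claim}[Bene\v{s} Network, see {\cite[Section~3.2]{Lei92}}]\label{cl:benes}
For every power of two $k\ge2$, there is a graph with $O(k\log k)$ vertices and edges, including $k$ inputs and $k$ outputs, in which every bijection from inputs to outputs is realized by vertex-disjoint paths.
\end{claim}

The next lemma is a standard use of sampling, in the spirit of \cite{Coh97}. It is proved in Appendix~\ref{app}.

\begin{lemma}[Nearest Nodes with Offsets]\label{lem:lists}
Let each node $v$ have a polynomially bounded offset $f(v)$, where the offsets are rationals with a constant common denominator. Let each $u$ rank the nodes $v$ by $d(u,v)+f(v)$, breaking ties by identifier. The following can be computed for all $u$ at once, together with the distances from $u$, in depth $n^{1/2+o(1)}$, w.h.p.:
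\begin{enumerate}
\item the first member of a given nonempty set $S$ in the ranking of $u$, with $\tO(m)$ work;
\item the first $k$ nodes in the ranking of $u$, for $2\le k\le n$, with $\tO(mk)$ work.
\end{enumerate}
\end{lemma}

\section{Group Summaries}\label{sec:summary}

Both of our algorithms build the following data structure. It lets a group of sources share one long string, as long as each target adds only a few words to it.

\begin{definition}[Group Summary]\label{def:summary}
Let $s\le T$ be integers with $n\le sT=O(n)$, and let $\kappa\ge1$. An \emph{$(s,T,\kappa)$-summary of stretch $\alpha$} consists of:
\begin{enumerate}
\item for each node $u$, a set $F(u)$ of $T$ \emph{exceptions}, with their exact distances from $u$;
\item a partition of $V$ into $\tO(\kappa T)$ \emph{groups}, each of size at most $s$;
\item for each group $U$, a \emph{group string} of $\tO(T)$ words;
\item for each group $U$ and node $v$, a \emph{target string} of $O(1)$ words.
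\end{enumerate}
For all $u\in U$ and $v\notin F(u)$, the group string of $U$ and the target string of $(U,v)$ must determine an $\alpha$-approximation of $d(u,v)$.
\end{definition}

\begin{lemma}[Scattering a Summary]\label{lem:scatter}
Suppose that an $(s,T,\kappa)$-summary of stretch $\alpha$ can be computed with $\tO(\kappa mT)$ work and $n^{1/2+o(1)}$ depth, w.h.p. Then $\alpha$-approximate Scattered APSP can be solved in $\kappa T\cdot\tmix\cdot n^{o(1)}$ rounds, w.h.p.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:scatter}}
We extend the PRAM algorithm and then simulate it.

\step{Tiles} Split $V$ into $s$ \emph{blocks} using a $\Theta(\log n)$-wise independent hash function of the identifiers, whose seed has $\tO(1)$ bits. By the Chernoff bound for limited independence \cite{SSS95}, w.h.p.\ every block has $\tO(n/s)=\tO(T)$ nodes and meets every $F(u)$ in $\tO(T/s)$ nodes.

A \emph{tile} is a product $U\times Y$ of a group and a block. Its \emph{record} contains the sets $U$ and $Y$, the group string of $U$, the target strings of $(U,v)$ for $v\in Y$, and the triples $(u,v,d(u,v))$ with $u\in U$ and $v\in F(u)\cap Y$. A record has $\tO(T)+s\cdot\tO(T/s)=\tO(T)$ words. It determines an $\alpha$-approximation for every pair of its tile: use the listed distance if there is one, and the two strings otherwise.

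\step{Hosts} Number the $\tO(\kappa Ts)=\tO(\kappa n)$ tiles by group and block, and assign them to the nodes cyclically. Each node reads the $\tO(\kappa)$ records assigned to it, and outputs the estimates for their pairs as its table. Each node $u$ also reads the seed and the index of its own group. These determine $w_{uv}$ for every $v$.

\step{Round Complexity} The records are assembled by copying and sorting $\tO(\kappa nT)$ words, and reading them takes $\tO(\kappa T)$ steps. Since $n\le m+1$ and $T\ge\sqrt n$, Claim~\ref{cl:pram} gives the stated bound.
\end{proofof}

\section{Fast Algorithms for Scattered APSP}\label{sec:alg}

\subsection{A $3$-Approximation}

\begin{proofof}{Theorem~\ref{thm:three}}
Let $s=T=\lceil\sqrt n\rceil$, and let $F(u)$ be the $T$ nodes nearest to $u$. Put each node in a set $Z$ with probability $\Theta(\log n)/T$. W.h.p., $|Z|=\tO(T)$ and every $u$ can choose a node $z(u)\in Z\cap F(u)$. Cut each set of nodes with a common $z(u)$ into groups of size $s$, except possibly for one smaller group. This gives at most $n/s+|Z|=\tO(T)$ groups.

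For a group with common node $z$, the group string lists the distances $d(u,z)$, and the target string of $v$ is $d(z,v)$. If $v\notin F(u)$, then $d(u,z)\le d(u,v)$, so
\[
d(u,v)\le d(u,z)+d(z,v)\le2d(u,z)+d(u,v)\le3d(u,v).
\]
This is an $(s,T,1)$-summary. Lemma~\ref{lem:lists} and Claim~\ref{cl:sssp} compute it within the bounds of Lemma~\ref{lem:scatter}.
\end{proofof}

\subsection{A $(3-2/\ell)$-Approximation}

Fix $\ell\ge2$, assume that $n$ is large, and set
\[
g=\lceil n^{1/(3\ell-2)}\rceil,\qquad s=g^{\ell-1},\qquad T=g^{2\ell-1}=s^2g .
\]
Then $n\le sT=O(n)$. The targets use an ordinary hierarchy of landmarks. Its second property below comes from the center procedure of Thorup and Zwick \cite{TZ01}. Appendix~\ref{app} gives a parallel implementation.

\begin{lemma}[Landmarks]\label{lem:landmarks}
With $\tO(mT)$ work and $n^{1/2+o(1)}$ depth, one can compute sets $V=A_0\supseteq A_1\supseteq\dots\supseteq A_{\ell-1}\neq\emptyset$, and for each $v$ and $j$ a nearest node $p_j(v)\in A_j$ and its distance $\sigma_j(v)=d(v,A_j)$. Writing $B_j(v)=\{x: d(v,x)<\sigma_j(v)\}$, the following hold w.h.p.
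\begin{enumerate}
\item For $1\le j\le\ell-1$, we have $|A_j|=\tO(T/g^j)$, and $|B_j(v)|\le sg^j$ for all $v$.
\item Every node belongs to $B_{\ell-1}(v)$ for at most $4s^2$ nodes $v$.
\end{enumerate}
\end{lemma}

Note that $p_0(v)=v$ and $0=\sigma_0(v)\le\sigma_1(v)\le\dots\le\sigma_{\ell-1}(v)$.

\begin{proofof}{Theorem~\ref{thm:upper}}
We compute the landmarks, and then construct an $(s,T,\Delta)$-summary of stretch $3-2/\ell$.

\step{Exceptions and Guides} Define
\[
\phi(u,v)=\sum_{j=1}^{\ell-1}\bigl(d(u,v)-\sigma_j(v)\bigr),
\]
and let $F(u)$ be the $T$ nodes $v$ with the smallest $\phi(u,v)$. This is the ranking of Lemma~\ref{lem:lists} for the offsets $f(v)=-\frac1{\ell-1}\sum_j\sigma_j(v)$.

By Lemma~\ref{lem:landmarks}(2), at least $T-4s^2\ge T/2$ nodes $v\in F(u)$ satisfy $d(u,v)\ge\sigma_{\ell-1}(v)$. Put each node in a set $Z$ with probability $\Theta(\log n)/T$. W.h.p., $|Z|=\tO(s)$ and every $u$ finds one of these $T/2$ nodes in $Z$. Call it the \emph{guide} $z(u)$. Thus
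\begin{equation}\label{eq:guide}
d(u,z(u))\ge\sigma_{\ell-1}(z(u)),\qquad\text{and}\qquad\phi(u,z(u))\le\phi(u,v)\ \text{ for all }v\notin F(u).
\end{equation}

\step{Gates} Compute a shortest-path tree from each $z\in Z$. Let $z=z(u)$. For $1\le j\le\ell-1$, the \emph{gate} $x_j(u)$ is the first node on the tree path from $z$ to $u$ whose distance from $z$ is at least $\sigma_j(z)$. It exists by~\eqref{eq:guide}. Set $x_\ell(u)=u$.

The gates lie on a shortest path, so $d(u,x_j(u))\le d(u,z)-\sigma_j(z)$ for $j<\ell$. Summing over $j$ gives
\begin{equation}\label{eq:gates}
\sum_{j=1}^{\ell}d(u,x_j(u))\le\phi(u,z(u)).
\end{equation}

As $u$ ranges over $V$, the pair $(z(u),x_j(u))$ takes $\tO(\Delta Tg^{j-1})$ values. Indeed, for $j<\ell$ the gate is either $z$ or a neighbor of a node in $B_j(z)$, which leaves at most $|Z|(1+\Delta sg^j)=\tO(\Delta s^2g^j)=\tO(\Delta Tg^{j-1})$ values. For $j=\ell$ there are $n\le Tg^{\ell-1}$ values.

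\step{Groups} Sort the nodes lexicographically by $(z(u),x_1(u),\dots,x_\ell(u))$. The pair $(z(u),x_j(u))$ determines $x_1(u),\dots,x_{j-1}(u)$, because these can be read off the tree path from $z(u)$ to $x_j(u)$. Hence the nodes that share this pair are consecutive in the sorted order. Call such a maximal interval a \emph{$j$-run}.

For each $j\in[\ell]$, cut the order after every $g^{j-1}$-th $j$-run. By the count above, this makes $\tO(\Delta T)$ cuts in total. The resulting intervals are the groups. For each $j$, the members of a group have at most $g^{j-1}$ distinct gates $x_j$. In particular, they all have the same $x_1$, and there are at most $g^{\ell-1}=s$ of them.

\step{Strings} The group string of $U$ lists the gates of each $u\in U$ and their distances from $u$. For $2\le j\le\ell$, it also lists the distances from each gate $x_j$ of the group to all of $A_{j-1}$. This takes $g^{j-1}\cdot\tO(T/g^{j-1})=\tO(T)$ words. The target string of $(U,v)$ holds $d(x_1,v)$ for the common first gate $x_1$, and all the values $p_j(v)$ and $\sigma_j(v)$.

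\step{Stretch} Let $u\in U$ and $v\notin F(u)$. For each $j\in[\ell]$, the two strings determine
\[
e_j=d(u,x_j(u))+d\bigl(x_j(u),p_{j-1}(v)\bigr)+\sigma_{j-1}(v).
\]
By the triangle inequality,
\[
d(u,v)\le e_j\le d(u,v)+2\bigl(d(u,x_j(u))+\sigma_{j-1}(v)\bigr).
\]
By \eqref{eq:gates} and \eqref{eq:guide},
\[
\sum_{j=1}^{\ell}\bigl(d(u,x_j(u))+\sigma_{j-1}(v)\bigr)\le\phi(u,v)+\sum_{j=1}^{\ell-1}\sigma_j(v)=(\ell-1)\,d(u,v).
\]
Some summand is therefore at most $\frac{\ell-1}{\ell}d(u,v)$, and so $\min_je_j\le(3-2/\ell)\,d(u,v)$.

\step{Round Complexity} We use Lemma~\ref{lem:landmarks}, and Lemma~\ref{lem:lists} with $k=T$. The gates are found by pointer jumping in the $|Z|$ trees, and the groups by sorting and prefix sums. Every distance in the strings has an endpoint that is a first gate or lies in $A_1$, or else it is a difference of depths in one of the trees. So $\tO(\Delta T)$ invocations of Claim~\ref{cl:sssp}, in $O(1)$ parallel batches, provide all of them. The total work is $\tO(\Delta mT)$ and the depth is $n^{1/2+o(1)}$. Lemma~\ref{lem:scatter} completes the proof.
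\end{proofof}

\section{Lower Bounds for Scattered APSP}\label{sec:lower}

\noindent\textbf{Key Principle.} Call a pair \emph{close} if its distance is at most $\ell+1$, and \emph{far} if its distance is finite and at least $3\ell+1$. A stretch below $\frac{3\ell+1}{\ell+1}=3-\frac2{\ell+1}$ separates the two cases. We construct a random graph $H$, with $N$ sources and $N$ targets, in which almost all pairs are far. The host of a far pair certifies that the pair is not close.

Sources are divided into \emph{classes} and targets into \emph{buckets}. A sparse random relation between classes and buckets creates the close pairs. Certifying that one class is unrelated to one bucket costs roughly $1/s$ bits. A host of $N$ pairs therefore needs roughly $N/s$ bits, unless many of its pairs share both a class and a bucket.

We rule out such sharing in two ways. The classes overlap, so that every small set of sources meets many of them. The buckets are random, so a source knows too little to send the targets of one bucket to the same host. The second argument needs the number of buckets to match the number of targets that a source sends to one host. The algorithm chooses that number, so $H$ contains all possible scales at once.

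\subsection{The Hard Instance}\label{sec:instance}

Fix $\ell\ge1$. Let $g$ be a large power of two, and set
\[
s=g^{\ell-1},\quad T=g^{2\ell-1},\quad N=sT,\quad\lambda=\log N,\quad t=4\lambda,\quad\Lambda=\lambda^{2\ell+1}.
\]
In this section, $o(1)$ refers to $N\to\infty$. Let $L$ and $R$ be disjoint sets of $N$ \emph{terminals} each. A \emph{scale} is a power of two $q$ with $s\le q\le T/2$. There are at most $\lambda$ scales.

\step{Classes} For each scale $q$, fix $t$ orderings of $L$, and cut each ordering into intervals of $q$ consecutive terminals. These $tN/q$ intervals are the \emph{$q$-classes}. We choose the orderings according to the following claim, which is proved in Appendix~\ref{app}.

\begin{claim}[Spreading]\label{cl:spread}
The orderings can be chosen so that, for every scale $q$, every $U\subseteq L$ with $|U|\le N/(2q)$ meets at least $|U|$ of the $q$-classes.
\end{claim}

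\step{Buckets and Slots} Scale $q$ has $\Lambda q$ vertices called \emph{buckets}. Each $q$-class has an ordered list of $c=q/s$ \emph{slots}, where $1\le c\le g^\ell/2$. Each slot \emph{points to} a uniformly random bucket of scale $q$.

\step{Gadgets} Each $q$-class $X$ is joined to the buckets of its slots by a gadget with layers $0,\dots,\ell+1$.
\begin{itemize}
\item For $0\le i\le\ell$, cut $X$ into \emph{level-$i$ terminal intervals} of size $\min(g^i,q)$. At level $\ell+1$, the only terminal interval is $X$.
\item For $1\le i\le\ell+1$, cut the slots of $X$ into \emph{level-$i$ slot intervals} of size $b_i=\max(1,c/g^{i-1})$. At level $0$, the only slot interval is the whole list.
\end{itemize}
All sizes are powers of two, so the intervals are nested. Layer $i$ has a vertex $(I,J)$ for each terminal interval $I$ and slot interval $J$ of level $i$. An edge of length $1$ joins $(I,J)$ in layer $i$ to $(I',J')$ in layer $i+1$ whenever $I\subseteq I'$ and $J\supseteq J'$.

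A vertex of layer $0$ corresponds to a terminal, and we identify it with that terminal. A vertex of layer $\ell+1$ corresponds to a slot, and we identify it with the bucket to which the slot points. Parallel edges are kept, and layers $1,\dots,\ell$ are private to the gadget. Every terminal of $X$ is joined to the bucket of every slot of $X$ by a path of length $\ell+1$ through the private layers.

\step{Targets} Each $v\in R$ picks a uniformly random scale, and a uniformly random bucket $h(v)$ of that scale. An edge of length $0$ joins $v$ to $h(v)$.

\step{Hub and Switches} A \emph{hub} vertex is joined to every terminal by an edge of length $2\ell$. Finally, each terminal is \emph{switched off} with probability $\lambda^{-2}$, which deletes all of its edges.

\medskip
All random choices are independent. This defines a random multigraph $H$ on a fixed vertex set. A pair in $L\times R$ has distance at most $4\ell$ if both terminals are on, and distance $\infty$ otherwise.

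An edge between layers $i$ and $i+1$ of a gadget is determined by $(I,J')$, so there are $\max(q/g^i,1)\cdot\min(c,g^i)\le q$ such edges. Hence all gadgets together have $O(\lambda^2N)$ edges. There are at most $\Lambda T$ buckets. So $H$ has $O(\Lambda N)$ vertices and edges.

\subsection{Most Pairs Are Far}

\begin{lemma}[Far Pairs]\label{lem:far}
With probability $1-o(1)$, all but at most $N^2/\lambda^{3/2}$ pairs of $L\times R$ are far.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:far}}
We count the buckets that a terminal can reach by a short path.

\step{Bucket Loads} Scale $q$ has $tT$ slots. Let $D=tT/q=tg^\ell/c$, and note that $D\ge8\lambda$. The expected number of slots that point to a given bucket of this scale is $D/\Lambda$. By a Chernoff bound, the number exceeds $D$ with probability at most $2^{-D}\le N^{-8}$. So with probability $1-o(1)$ this happens for no bucket of any scale. Fix such an outcome of the slots, and ignore the switches for now.

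\step{Decomposing a Short Path} Consider a simple path of length at most $3\ell$ from $u\in L$ to $v\in R$. It avoids the hub, since passing through the hub costs $4\ell$. It therefore has no vertex of $R$ other than $v$. So it runs through gadgets from $u$ to $h(v)$, and then takes the edge to $v$. If it takes $k$ \emph{backward steps}, from a layer to the previous one, then its length is $\ell+1+2k$. Hence $k\le\ell-1$.

Cut the path from $u$ to $h(v)$ at its visits to layers $0$ and $\ell+1$. Each piece lies in a single gadget. No piece goes from layer $\ell+1$ to layer $0$, as that takes $\ell+1$ backward steps. So the path consists of some \emph{left pieces} between terminals, then one \emph{crossing} from a terminal to a bucket, and then some \emph{right pieces} between buckets. The crossing and the right pieces belong to the scale $q$ of $h(v)$.

\step{Counting Endpoints} Fix $u$ and $q$. We bound the number of possible ends of a piece, given its start.
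\begin{itemize}
\item A left piece whose highest layer is $a\ge1$ has at least $a$ backward steps. The terminal intervals of all its vertices lie in one level-$a$ terminal interval. Its start belongs to at most $t\lambda$ classes, so it has at most $t\lambda g^a$ possible ends.
\item The crossing has at most $tc$ possible ends.
\item A right piece whose lowest layer is $i=\ell+1-a$, where $a\ge1$, has at least $a$ backward steps. Its first and last edges belong to slots in one level-$i$ slot interval. These slots are different, because the path is simple. Thus $b_i>1$, which means that $b_i=c/g^{\ell-a}$. So the piece has at most $D\cdot b_i=tg^a$ possible ends.
\end{itemize}
The values $a$ sum to at most $\ell-1$. Hence there are at most $\ell-1$ left and right pieces, and $O(1)$ choices for the sequence of their types and values. So the number of buckets of scale $q$ that $u$ can reach in this way is
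\[
O\bigl((t\lambda)^{\ell-1}\cdot g^{\ell-1}\cdot tc\bigr)=O(\lambda^{2\ell-1}q).
\]

\step{Conclusion} This is an $O(\lambda^{-2})$ fraction of the buckets of each scale, and $h(v)$ is independent of the slots. So $(u,v)$ has distance at most $3\ell$ with probability $O(\lambda^{-2})$. The switches only increase distances, and they make this distance infinite with probability at most $2\lambda^{-2}$. Markov's inequality completes the proof.
\end{proofof}

\subsection{The Far Pairs Cannot Be Covered}

A node that has seen $K$ bits has at most $2^K$ possible outputs. Accordingly, let $K\ge\lambda$, and fix two families that do not depend on $H$: a family $\mathcal P$ of at most $2^K$ subsets of $L\times R$, and a family $\mathcal A$ of at most $2^K$ \emph{address maps} $R\to[n]$.

A set $P\subseteq L\times R$ is \emph{valid} if $\ell+1<d_H(u,v)<\infty$ for all $(u,v)\in P$. A \emph{cell} of scale $q$ is a pair $(X,y)$ of a $q$-class and a bucket of scale $q$. The set $P$ \emph{touches} this cell if it contains a pair $(u,v)$ with $u\in X$ and $h(v)=y$.

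\begin{lemma}[What a Host Can Certify]\label{lem:host}
With probability $1-o(1)$, the following hold for every $P\in\mathcal P$.
\begin{enumerate}
\item If all pairs of $P$ have finite distance, then they involve at most $2\lambda^2K$ terminals.
\item If $P$ is valid, then it touches at most $2\Lambda sK$ cells of each scale.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:host}}
If $P$ involves more than $2\lambda^2K$ terminals, then they are all on with probability at most $(1-\lambda^{-2})^{2\lambda^2K}\le e^{-2K}$.

For the second part, condition on $h$, which determines the touched cells. Fix $P$ and $q$, and let $k_X$ be the number of touched cells with class $X$. If $P$ is valid and touches $(X,y)$, then no slot of $X$ points to $y$. Otherwise the touching pair, whose terminals are both on, would be close. The probability that the slots avoid all touched cells is
\[
\prod_X\Bigl(1-\frac{k_X}{\Lambda q}\Bigr)^{q/s}\le\exp\Bigl(-\frac{\sum_Xk_X}{\Lambda s}\Bigr),
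\]
which is at most $e^{-2K}$ when $\sum_Xk_X>2\Lambda sK$. By a union bound, the lemma fails with probability at most $(1+\lambda)2^Ke^{-2K}=o(1)$.
\end{proofof}

An address map $a$ splits $R$ into \emph{parts}, namely the nonempty sets $a^{-1}(w)$. A part $S$ is \emph{small} if $|S|<s$, \emph{large} if $|S|\ge T$, and \emph{medium} otherwise. A medium part has a unique scale $q(S)$ with $q(S)\le|S|<2q(S)$.

Fix an order on $R$. A member $v$ of a medium part $S$ is \emph{fresh} for $a$ if $h(v)$ has scale $q(S)$ and differs from $h(v')$ for all earlier $v'\in S$.

\begin{lemma}[Addresses Do Not Follow Buckets]\label{lem:fresh}
Assume that $K\le N/\lambda^3$. With probability $1-o(1)$, every $a\in\mathcal A$ has at least $\frac{k(a)}{2\lambda}-\frac N{8\lambda}$ fresh terminals, where $k(a)$ is the total size of its medium parts.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:fresh}}
Fix $a$, and reveal $h$ in order. Whatever the earlier values are, a member of a medium part is fresh with probability at least $\frac1\lambda(1-\frac2\Lambda)\ge\frac1{2\lambda}$. So the number of fresh terminals dominates a binomial variable with $k(a)\le N$ trials and success probability $\frac1{2\lambda}$. By Hoeffding's inequality, the bound fails with probability at most $\exp(-N/(32\lambda^2))$. A union bound over $\mathcal A$ completes the proof.
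\end{proofof}

\begin{lemma}[No Cover]\label{lem:cover}
Assume that $n\ge N$ and $K\le NT/(n\lambda^{2\ell+4})$. With probability $1-o(1)$, there do not exist valid sets $P_1,\dots,P_n\in\mathcal P$ and maps $a_u\in\mathcal A$, for $u\in L$, such that every far pair $(u,v)\in L\times R$ belongs to $P_{a_u(v)}$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:cover}}
Assume that the conclusions of Lemmas~\ref{lem:far}, \ref{lem:host} and~\ref{lem:fresh} hold, and that such sets and maps exist. The \emph{part of a pair} $(u,v)$ is the part of $a_u$ that contains $v$. We find a host that touches too many cells.

\step{Small and Large Parts} Each $P_w$ involves at most $K'=2\lambda^2K\le NT/(10n)$ terminals. So each $w$ receives far pairs from at most $K'$ sources, and the number of far pairs in small parts is at most $nK's\le N^2/10$.

Each source $u$ has at most $N/T$ large parts, and each of these contains at most $K'$ targets that are far from $u$. So the number of far pairs in large parts is at most $N\cdot(N/T)\cdot K'\le N^2/10$. By Lemma~\ref{lem:far}, at least $N^2/2$ pairs lie in medium parts.

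\step{Good Pairs} Call $(u,v)$ \emph{good} if it is far and $v$ is fresh for $a_u$. By Lemmas~\ref{lem:fresh} and~\ref{lem:far}, the number of good pairs is at least
\[
\frac{N^2}{4\lambda}-\frac{N^2}{8\lambda}-\frac{N^2}{\lambda^{3/2}}\ge\frac{N^2}{10\lambda}.
\]
For each $u$, discard every part $S$ of $a_u$ that gives fewer than $|S|/(20\lambda)$ good pairs. At least $N^2/(20\lambda)$ good pairs remain.

\step{One Host and One Scale} By averaging, there are a node $w$ and a scale $q$ such that at least $N^2/(20n\lambda^2)$ remaining pairs have address $w$ and a part of scale $q$. Keep only these pairs. A source that occurs in them does so through the single part $a_u^{-1}(w)$, and hence occurs at least $q/(20\lambda)$ times.

If more than $N/(2q)$ sources occur, keep the pairs of exactly $N/(2q)$ of them, which leaves at least $N/(40\lambda)$ pairs. In either case we obtain a set $P'\subseteq P_w$ of good pairs that has at most $N/(2q)$ sources and satisfies $|P'|\ge N^2/(40n\lambda^2)$.

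\step{Counting Cells} For a bucket $y$ of scale $q$, let
\[
U_y=\{u:\ (u,v)\in P'\text{ for some }v\text{ with }h(v)=y\}.
\]
By freshness, the targets of a source in $P'$ have distinct buckets, all of scale $q$. So $\sum_y|U_y|=|P'|$. By Claim~\ref{cl:spread}, $U_y$ meets at least $|U_y|$ of the $q$-classes, and each such class $X$ gives a touched cell $(X,y)$.

Thus $P_w$ touches at least $N^2/(40n\lambda^2)$ cells of scale $q$. However, Lemma~\ref{lem:host} allows at most $2\Lambda sK\le2N^2/(n\lambda^3)$. This is a contradiction for large $N$.
\end{proofof}

\subsection{Embedding the Instance in an Arbitrary Expander}

We cannot apply Claim~\ref{cl:minor} to $H$ directly, since the position of a terminal in $G$ could then reveal its bucket. We instead embed one fixed switching network, and let the weights select $H$.

\begin{lemma}[Embedding with Fixed Roots]\label{lem:embed}
There is a constant $C_0$ with the following property, for large $n$. For every power of two $M\le n/(\Delta\tmix\log n)^{C_0}$, there are $M$ nodes of $G$, called \emph{roots}, such that every multigraph $H$ on the roots with at most $M$ edges and nonnegative lengths is realized in $G$. That is, the edges of $G$ can be given lengths, each equal to $0$, $\infty$ or a length of $H$, under which the distances between roots are those of $H$.
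\end{lemma}

\begin{proofof}{Lemma~\ref{lem:embed}}
Take the graph of Claim~\ref{cl:benes} with $4M$ inputs, and add a perfect matching on its outputs. Call $M$ of the inputs roots, and join the other $3M$ inputs into a path. Denote the result by $\Gamma$.

\step{Realizing $H$ in $\Gamma$} Give each vertex $x$ of $H$ its own subpath of the input path, with $\deg_H(x)+1$ vertices. Pair the root $x$ with one vertex of this subpath. For each edge $xy$ of $H$, pair an unused vertex of the subpath of $x$ with an unused vertex of the subpath of $y$. Route the two members of each pair to two matched outputs. This connects all pairs by vertex-disjoint paths that contain no other inputs.

On the path for an edge of $H$, give one edge the length of that edge. Give length $0$ to all other edges of the connecting paths and of the subpaths, and length $\infty$ to the rest. Contracting the edges of length $0$ and deleting those of length $\infty$ leaves $H$ and some isolated vertices.

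\step{Realizing $\Gamma$ in $G$} The graph $\Gamma$ has $O(M\log M)$ vertices and edges. So it is a minor of $G$, by Claim~\ref{cl:minor} with $\eta=1/(4\tmix)$. Fix the branch sets, one edge of $G$ for each edge of $\Gamma$, and one node in the branch set of each root. None of these choices depends on $H$. Edges inside branch sets get length $0$, the chosen edges inherit their lengths from $\Gamma$, and all other edges get length $\infty$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:lower}}
Let $\ell=\lfloor2/(3-\alpha)\rfloor$ if $\alpha<3$, and $\ell=1$ otherwise.

\step{Weights} Take the largest power of two $g$ for which Lemma~\ref{lem:embed} accommodates the $O(\Lambda N)$ vertices and edges of the graph $H$ of Section~\ref{sec:instance}. Then $n\ge N\ge n/(\Delta\tmix\log n)^{O(1)}$. We may assume that $g$ exists and is large, since otherwise the theorem is trivial for a large enough $C$. Place the vertices of $H$ on the roots in a fixed way.

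Give an edge of finite length $k$ the weight $1+n^2k$, and an edge of infinite length the weight $n^4$. For $(u,v)\in L\times R$ and large $n$,
\begin{equation}\label{eq:weights}
\begin{aligned}
n^2d_H(u,v)\le d_G(u,v)&\le n^2d_H(u,v)+n<n^4/\alpha&&\text{if }d_H(u,v)<\infty,\\
d_G(u,v)&\ge n^4&&\text{otherwise.}
\end{aligned}
\end{equation}

\step{Views} Fix the random bits of the algorithm so that it succeeds with probability at least $1/2$ over $H$. The output of a node is now a fixed function of its \emph{view}, which consists of its identifier, its incident weights and the messages it receives. There are at most $2^K$ possible views, for some $K=O((r+1)\Delta\log n)$ with $K\ge\lambda$.

\step{Stretch Below $3$} Here $\alpha<\frac{3\ell+1}{\ell+1}$. For each view, take the set of pairs in $L\times R$ to which its table gives a value in $[(3\ell+1)n^2,n^4)$. Let $\mathcal P$ be the family of these sets. Let $\mathcal A$ be the family of the address maps produced by the views, restricted to $R$.

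Suppose that the algorithm succeeds, and let $P_w$ and $a_u$ come from the actual views. By~\eqref{eq:weights}, a correct estimate for a close pair is at most $\alpha((\ell+1)n^2+n)<(3\ell+1)n^2$, and a correct estimate for a pair with $d_H=\infty$ is at least $n^4$. So every $P_w$ is valid. A correct estimate for a far pair lies in $[(3\ell+1)n^2,n^4)$, so every far pair $(u,v)$ belongs to $P_{a_u(v)}$.

This happens with probability at least $1/2$. Lemma~\ref{lem:cover} therefore forces $K>NT/(n\lambda^{2\ell+4})$. Since $T=N^{\theta(\alpha)}$, the bound follows.

\step{Stretch at Least $3$} For each view, take instead the pairs of $L\times R$ to which its table gives a value below $n^4$, and let $\mathcal P$ be the family of these sets. If the algorithm succeeds, then by~\eqref{eq:weights} the sets of the $n$ nodes contain only pairs with finite $d_H$, and together they contain all such pairs.

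With probability $1-o(1)$ there are at least $N^2/2$ such pairs, by Lemma~\ref{lem:far}, and Lemma~\ref{lem:host}(1) holds. Hence $n\cdot(2\lambda^2K)^2\ge N^2/2$. This gives $K\ge N/(3\lambda^2\sqrt n)$, and the bound follows.
\end{proofof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper}, \ref{thm:three} and~\ref{thm:lower}, together with the broadcast algorithm for $\alpha<2$.

\section{Discussion}\label{sec:discussion}

Our bounds match when $\Delta$ and $\tmix$ are $n^{o(1)}$. For polynomial degrees they leave a gap, since more edges bring both more bandwidth and more input. It would be interesting to know whether the steps of $\theta$ persist as the density grows.

The lower bounds rely on edge weights, on each source knowing the addresses of its pairs, and on tables that contain no wrong entries. We have not determined the complexity when any of these is dropped. In particular, one could allow a node to hold wrong estimates for pairs that are never addressed to it. Our algorithms apply to that variant, but the proof of Theorem~\ref{thm:lower} does not.

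\appendix
\section{Missing Proofs}\label{app}

\begin{proofof}{Lemma~\ref{lem:lists}}
After scaling the weights and offsets and shifting the offsets, we may assume that the offsets are nonnegative integers.

For the first part, multiply all weights by $n+1$, and join a new source to each $v\in S$ by an edge of weight $(n+1)f(v)+v$. The distance from the source to $u$ is
\[
\min_{v\in S}\ \bigl[(n+1)\bigl(d(u,v)+f(v)\bigr)+v\bigr].
\]
This value identifies the first member of $S$ and its distance from $u$. So one invocation of Claim~\ref{cl:sssp} suffices.

For the second part, put each node in $S$ with probability $1/k$. A node of rank at most $k$ for $u$ is the first member of $S$ with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. So $O(k\log n)$ independent parallel repetitions reveal the first $k$ nodes of every $u$, w.h.p. Sorting the results extracts them.
\end{proofof}

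\begin{proofof}{Lemma~\ref{lem:landmarks}}
For $1\le j\le\ell-1$, put each node in a set $S_j$ with probability $\Theta(\log n)/(sg^j)$. W.h.p., $|S_j|=\tO(T/g^j)$, and $S_j$ contains one of the $sg^j$ nearest nodes of every $v$. Use Lemma~\ref{lem:lists} to list the $sg^{\ell-1}=s^2$ nearest nodes of every $v$.

We enlarge a set $A$, starting from $A=S_{\ell-1}$. Let $B(v)=\{x:d(v,x)<d(v,A)\}$, and let $W$ be the set of nodes that lie in more than $4s^2$ of the sets $B(v)$. While $W\ne\emptyset$, add $g^\ell$ independent uniform samples from $W$ to $A$, and recompute $W$. The sets $B(v)$ only shrink, and they can be read off the lists. So an iteration takes $\tO(ns^2)$ work and $\tO(1)$ depth.

Fix $v$ and an iteration. The expected number of nodes of $W$ that are strictly closer to $v$ than all the new samples is at most
\[
\sum_{i=1}^{|W|}(1-i/|W|)^{g^\ell}\le|W|/g^\ell .
\]
So after the iteration, the expectation of $\sum_v|B(v)\cap W|$, for the old set $W$, is at most $n|W|/g^\ell\le s^2|W|$. The new $W$ is a subset of the old one, and each of its members contributes more than $4s^2$ to this sum. Hence its expected size is at most $|W|/4$.

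After $O(\log n)$ iterations $W$ is empty, w.h.p., and $|A|=\tO(g^\ell)=\tO(T/g^{\ell-1})$. Set $A_j=A\cup\bigcup_{i\ge j}S_i$ for $1\le j\le\ell-1$. Both properties hold, and Lemma~\ref{lem:lists}(1) computes $p_j$ and $\sigma_j$.
\end{proofof}

\begin{proofof}{Claim~\ref{cl:spread}}
Fix a scale $q$, and choose its $t$ orderings independently and uniformly. Suppose that a set $U$ of size $k\le N/(2q)$ meets fewer than $k$ classes. Then some collection of $k$ classes, specified by their positions in the orderings, includes all the classes that $U$ meets. There are at most $N^k(tN)^k$ choices of $U$ and of this collection.

In each ordering, the collection occupies at most $kq\le N/2$ positions. So $U$ falls inside these positions with probability at most $2^{-k}$. The failure probability is therefore at most
\[
\sum_{k\ge1}\bigl(tN^2\,2^{-t}\bigr)^k=\sum_{k\ge1}(t/N^2)^k<1.\qedhere
\]
\end{proofof}

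\end{document}
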